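# The Price of Adaptive Prompts in Private Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A private aggregator reports, for each of $T$ prompts, the average response distribution of an ensemble of $n$ teachers. Composition requires $n\approx\sqrt T$ teachers, but structure in the ensemble can reduce this to $\operatorname{polylog}T$. We ask how much of this saving survives when prompts depend on earlier responses, as they do in a dialogue.

The worst-case price of adaptivity is a factor $\tilde\Theta(T^{1/4})$. Every aggregator for oblivious prompts can be converted into one for adaptive prompts with $\tilde O(T^{1/4})$ times as many teachers. Conversely, for a simple family of generative teachers, a coordinated ensemble of size $\operatorname{polylog}T$ handles oblivious prompts, while every aggregator for adaptive prompts needs $\tilde\Omega(T^{1/4})$ teachers. This holds even if the teachers agree to within one percent on every prompt, and even if only one token per prompt is sampled.

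The separation also holds for Boolean counting queries. This resolves the question of Bun, Steinke and Ullman (SODA 2017) of whether the online and adaptive models of differential privacy differ for statistical queries.

## 1 Introduction

The PATE paradigm [18] trains teachers on disjoint parts of a sensitive dataset and releases a differentially private (DP) [10] aggregate of their responses. In a generative task, the knowledge to be transferred is a distribution over responses. Hot PATE, due to Cohen, Cohen-Wang, Lyu, Nelson, Sarlós and Stemmer [8], transfers this diversity by having the teachers sample with shared randomness.

The cost of such a system depends on how many responses one ensemble can support. Advanced composition gives about $n^2$. When the vote histograms consistently have large margins, the number is exponential in $n$ [4, 8]. We study when an exponential number is possible, for arbitrary aggregators.

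A binary vocabulary already captures the question. Let $Z$ be the set of possible teachers. A prompt is a function $q:Z\to[0,1]$, where $q(z)$ is the probability that teacher $z$ emits the token $1$.

> **Framework 1: Interactive aggregation**
>
> The aggregator holds an ensemble $S=(z_1,\dots,z_n)\in Z^n$. A prompt family $Q$ is public. For $t=1,\dots,T$:
>
> 1. An adversary sends a prompt $q_t\in Q$.
> 2. The aggregator returns $a_t\in[0,1]$, which should approximate $q_t(S):=\frac1n\sum_i q_t(z_i)$.

This is exactly the problem of privately answering *statistical queries*, with teachers as records.

### 1.1 Oblivious and adaptive prompts

Bun, Steinke and Ullman [5] distinguished three models. In the *offline* model all queries are given at once. In the *online* model they are fixed in advance but arrive one at a time. In the *adaptive* model each query may depend on the previous answers.

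They separated the first two models for statistical queries. They separated the last two only for search queries, and asked whether these two are equivalent for statistical queries.

Equivalence is plausible. All accurate answers to a statistical query are numerically close, so an adversary who knows the data seems to learn little from them. The standard online algorithms also work for adaptive queries: noise addition, private multiplicative weights [13], and the threshold algorithm of [5].

Does adaptivity ever cost more, and if so, how much more?

### 1.2 Overview of Contributions and Roadmap

**Theorem 1** (Price of adaptivity; informal, see Theorems 2, 3 and 4). *Fix the accuracy and $\varepsilon$, and let $\delta$ be a small inverse polynomial in $T$.*

- ***(Upper bound)** For every family $Q$, if $n_0$ teachers suffice online, then $\tilde O(T^{1/4})\,n_0$ teachers suffice adaptively, with a constant-factor loss in accuracy.*
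- ***(Lower bound)** There is a family for which $\operatorname{polylog}T$ teachers suffice online and $\tilde\Omega(T^{1/4})$ are necessary adaptively. The family can be taken to be Boolean.*

So an ensemble that supports $2^{n^{\Omega(1)}}$ oblivious prompts always supports about $n^4$ adaptive ones. The exponent $4$ cannot be improved.

**The upper bound (Section 3).** We run about $\sqrt T$ copies of the online aggregator and hide their randomness with a second layer of DP, following Hassidim et al. [15]. All copies draw on the same ensemble, so composition costs a factor $T^{1/4}$. An online aggregator need not be *private* against adaptive prompts, and the proof has to repair this as well.

**The lower bound (Section 4).** Each teacher has $K$ possible random seeds. Once a seed is fixed, aggregation is cheap. For oblivious prompts it suffices to share $O(\log T)$ random seeds and reuse them throughout.

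In the hard instance, each seed acts as a decryption key, and each teacher holds most of the keys. An accurate aggregator must use keys that its teachers hold. The adversary detects which keys influence the answers and revokes them, forcing the aggregator to use others. After $T$ prompts it has identified about $\sqrt T$ keys that are present in the ensemble. A second tracing argument shows that disclosing this many keys requires about $T^{1/4}$ teachers.

**Deterministic teachers (Section 5).** Rounding this family to $\{0,1\}$ does not preserve the online algorithm, which must be accurate on every ensemble. We give a separate Boolean construction, in which any teacher that responds to two diverging conversations appears on a short public list.

Related work and the origins of the techniques are discussed in Appendix A.

## 2 Interactive Aggregation

Two laws $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Ensembles are *neighbors* if they differ in one teacher. An adversary is *oblivious* if its prompts do not depend on the answers. Throughout, $\varepsilon\in(0,1]$ and $\alpha,\delta\in(0,1/2]$.

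**Definition 1.** Fix a class of adversaries. An aggregator is:

- *$(\varepsilon,\delta)$-DP* if, for each adversary, its transcripts on neighboring ensembles are $(\varepsilon,\delta)$-close;
- *$\alpha$-accurate* if, for each adversary and each $S\in Z^n$, we have $\max_t|a_t-q_t(S)|\le\alpha$ with probability at least $1-\alpha$.

An *online* aggregator has these properties against oblivious adversaries. An *adaptive* aggregator has them against all adversaries.

Our lower bounds need only a weaker form of utility.

**Definition 2** (Bias). For an aggregator run on $S$, let $\bar a_t=\mathsf E[a_t\mid q_1,a_1,\dots,a_{t-1},q_t]$. The aggregator has *bias at most $\alpha$ on $S$* if $\mathsf E|\bar a_t-q_t(S)|\le\alpha$ for every adversary and every $t$.

An $\alpha$-accurate adaptive aggregator has bias at most $2\alpha$. Definition 2 also covers *ensemble samplers*, which return a single token $a_t\in\{0,1\}$ whose conditional law is within $\alpha$ of the average teacher distribution.

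### 2.1 Private comparisons

The online aggregators that we construct access the ensemble only through two calls. Here $f:Z\to[0,1]$ and $\gamma>0$ is a precision parameter.

- $\mathsf{Compare}(f,\theta)$ returns *low*, *high* or *tie*. These replies are valid if, respectively, $f(S)\le\theta$, $f(S)\ge\theta$, or $|f(S)-\theta|\le\gamma$.
- $\mathsf{Estimate}(f)$ returns a number. It is valid if it is within $\gamma$ of $f(S)$.

Ties and estimates are *charged*. Other replies are free.

**Lemma 1** ([5]). *There is a constant $C$ such that the following holds whenever*
$$n\ge \frac{CH}{\gamma\varepsilon}\ln\frac{2N}{\beta\varepsilon\delta}.$$
*Up to $N\ge H$ adaptively chosen calls can be answered with $(\varepsilon,\delta)$-DP, halting once more than $H$ are charged. All replies are valid with probability at least $1-\beta$.*

This is the BetweenThresholds algorithm of [5], with thresholds $\theta\pm\gamma/2$ and error $\gamma/2$. It is restarted after each charged call and combined with the Laplace mechanism by basic composition.

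For $X\subseteq Z$, let $\mu(X)$ be the *mass* of $X$, the fraction of the ensemble that lies in it. A family of sets is *laminar* if any two of them are nested or disjoint. The next lemma adapts the threshold algorithm of [5].

**Lemma 2** (Laminar counting). *Suppose the sets of a laminar family arrive one at a time and all replies are valid. Then every mass can be estimated to within $3\gamma$, using at most $1/\gamma$ calls per set and $1/\gamma^2$ charged calls in total.*

*Proof.* For each level $\theta\in\{2\gamma,3\gamma,\dots\}\cap[0,1]$, store the sets that produced a tie at that level. Classify a new set $X$ at level $\theta$ as follows.

- If $X$ contains a stored set, classify it as high.
- Otherwise, if $X$ is contained in a stored set, classify it as low.
- Otherwise, call $\mathsf{Compare}(\mathbf 1_X,\theta)$. On a tie, store $X$ and classify it as high.

Return $\gamma$ times the number of high levels. A high level has $\mu(X)\ge\theta-\gamma$ and a low level has $\mu(X)\le\theta+\gamma$, so the error is at most $3\gamma$. The sets stored at one level are disjoint and have mass at least $\gamma$. Hence each level has at most $1/\gamma$ ties. ∎

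## 3 From Oblivious to Adaptive Prompts

We use the following result from adaptive data analysis.

**Fact 1** ([3]). *For $k=\sqrt T\,\alpha^{-2}\operatorname{polylog}(T/(\alpha\xi))$, there is a mechanism $\mathsf{Gauss}$ that takes $k$ i.i.d. samples and answers $T$ adaptively chosen $[0,1]$-valued statistical queries. It is $(1,\xi)$-DP in the samples. With probability at least $1-\alpha$, all its answers are within $\alpha$ of the population means.*

Let $\mathcal M$ be an online aggregator for $n_0$ teachers. Below, *rounding* is to a fixed finite grid in $[0,1]$, with error at most $\alpha/2$.

> **Algorithm 1: AdaptiveAggregator**
>
> 1. Draw independent seeds $\omega_1,\dots,\omega_k$. A seed consists of a uniformly random tuple of $n_0$ distinct positions in $[n]$, together with coins for $\mathcal M$.
> 2. On prompt $q_t$, let $g_t(\omega)$ be the rounded $t$-th answer of $\mathcal M$ on $q_1,\dots,q_t$, run with the teachers and coins specified by $\omega$.
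> 3. Submit $g_t$ to $\mathsf{Gauss}$, whose sample is $(\omega_1,\dots,\omega_k)$. Return its rounded answer.

**Theorem 2** (Upper bound). *There is an absolute constant $C$ such that the following holds for every family $Q$. Suppose $Q$ has an $\alpha$-accurate, $(1,\delta_0)$-DP online aggregator for $T$ prompts and $n_0$ teachers, where $\delta_0\le(\alpha\varepsilon\delta/T)^C$. Then Algorithm 1 is a $4\alpha$-accurate, $(\varepsilon,\delta)$-DP adaptive aggregator whenever*
$$n\ \ge\ n_0\cdot\frac{T^{1/4}}{\alpha\varepsilon}\cdot\operatorname{polylog}\frac{T}{\alpha\delta}.$$

*Proof.* Fix any prompts $q_1,\dots,q_t$ and draw a fresh seed $\omega$. The value of $q_t$ on the selected teachers has expectation $q_t(S)$. The expected error of $\mathcal M$ is at most $2\alpha$. So the population mean of $g_t$ is within $5\alpha/2$ of $q_t(S)$. Fact 1 and the final rounding add at most $3\alpha/2$.

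Privacy is proved in Appendix B. ∎

## 4 The Separation

### 4.1 A family that is easy for coordinated ensembles

Let $Z=[0,1]^K$. A prompt in the family $Q_K$ is a tuple of intervals $(I_1,\dots,I_K)$, possibly empty. Teacher $z$ draws a uniform seed $j\in[K]$ and emits the token $\mathbf 1\{z(j)\in I_j\}$. Thus
$$q(z)=\frac1K\sum_{j=1}^K\mathbf 1\{z(j)\in I_j\}.$$
An ensemble is *$\eta$-homogeneous* if any two of its teachers satisfy $|q(z)-q(z')|\le\eta$ for every $q\in Q_K$.

**Theorem 3** (Separation).

1. *For all $K$ and $T$, the family $Q_K$ has an $\alpha$-accurate online aggregator with*
$$n=O\!\left(\frac1{\alpha^5\varepsilon}\log^2\frac{T}{\alpha\varepsilon\delta}\right).$$
*It is $(\varepsilon,\delta)$-DP even against adaptive adversaries.*
2. *Fix $\eta\in(0,1/8]$, let $T$ be sufficiently large, and let $K=\lfloor\sqrt{T/\ln T}/250\rfloor$. Suppose an aggregator for $Q_K$ is $(1,T^{-1/2})$-DP against adaptive adversaries and has bias at most $1/50$ on every $\eta$-homogeneous ensemble. Then*
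$$n\ \ge\ \frac{\eta^{3/2}\sqrt K}{40}\ =\ \Omega\big((T/\log T)^{1/4}\big).$$

*Proof of part 1.* Draw $m=\lceil2\alpha^{-2}\ln(4T/\alpha)\rceil$ independent uniform seeds. They are shared by all teachers and all prompts. The prompts are fixed in advance, so Hoeffding's inequality applies. With probability $1-\alpha/2$, for every prompt, the average of $\mu\{z:z(j)\in I_j\}$ over the sampled seeds is within $\alpha/2$ of $q(S)$.

For a fixed $j$, the sets $\{z:z(j)<y\}$ and $\{z:z(j)\le y\}$ form a chain. An interval is a difference of two such sets. So Lemma 2 with $\gamma=\alpha/12$ estimates the mass of each interval to within $\alpha/2$. Return the average of these estimates, and apply Lemma 1 with $H=m/\gamma^2$ and $\beta=\alpha/2$. ∎

### 4.2 Two-level tracing

We state the attack abstractly, since Section 5 uses it again. Fix $\eta\in(0,1/8]$ and a positive integer $G=O(\log T)$. Set
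$$K=\left\lfloor\frac{\sqrt{T/\ln T}}{250\,G}\right\rfloor,\qquad \Lambda=2\sqrt{T\ln T}.$$
We may assume $n\le K$, since otherwise the lower bound already holds.

There are $K+n$ *channels*: $K$ *keys*, and one personal channel for each teacher. Teacher $i$ *holds* its personal channel and every key $j$ with $A_{ij}=1$.

> **Algorithm 2: TraceAndRevoke**
>
> 1. Independently for each key $j$, set $\varphi_j=\pi/2$ with probability $1-\eta$. Otherwise draw $\varphi_j$ uniformly from $(0,\pi/2)$. Given $\varphi$, draw independent $A_{ij}\sim\mathsf{Bernoulli}(\sin^2\varphi_j)$.
> 2. Draw independent uniform $p_1,\dots,p_T\in[0,1]$. Given these, draw independent values $v_{t,u}\sim\mathsf{Bin}(G,p_t)/G$ for all rounds $t$ and channels $u$.
> 3. Start with all scores equal to $0$ and an empty set $R$ of revoked keys.
> 4. For $t=1,\dots,T$, as long as $|R|\le\eta K$:
>    - Send a prompt $q_t$ and receive $a_t$.
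>    - Add $a_t(v_{t,u}-p_t)$ to the score of each channel $u\notin R$.
>    - Add to $R$ each key whose score is at least $\Lambda$.

Each teacher lacks each key independently with probability $\eta/2$. By a Chernoff bound, the event
$$\mathcal E:\quad\text{every teacher lacks at most }\eta K\text{ keys}$$
has probability at least $1-Ke^{-\eta K/6}=1-o(1)$. All $o(1)$ terms are as $T\to\infty$, uniformly in $t$, $n$ and the aggregator.

An *encoding* supplies the teachers and the prompts. The ensemble $S$ is a function of $A$ and independent auxiliary randomness. The prompt $q_t$ may also depend on the values up to round $t$ and on the revocations so far. Let $S_{-i}$ be $S$ with teacher $i$ replaced by a fixed dummy; we then call teacher $i$ *absent*. Let $\chi_t$ be the indicator that round $t$ is played.

We require two properties, for every aggregator.

- **Hiding.** Run the aggregator on $S$ or on some $S_{-i}$. The joint law of $(\varphi,A,p,v,a)$ is the same as if the answers came from an algorithm with the following view. It receives the rows of $A$ of the present teachers. In round $t$ it receives $p_s,v_s$ for all $s<t$, and the current values of the unrevoked channels held by present teachers.
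- **Signal.** When the aggregator is run on $S$,
$$\mathsf E[\chi_t(2p_t-1)q_t(S)]\ \ge\ \tfrac18\,\mathsf E[\chi_t]-o(1).$$

**Lemma 3** (Two-level tracing). *Suppose an encoding has both properties. Suppose an aggregator is $(1,T^{-1/2})$-DP against adaptive adversaries, and has bias at most $1/50$ on a set of ensembles that contains $S$ with probability $1-o(1)$. Then $n\ge\eta^{3/2}\sqrt K/40$ for sufficiently large $T$.*

*Proof.* Put $\delta=T^{-1/2}$. Let $P$ and $P_{-i}$ be the laws of $(\varphi,A,p,v,a)$ when the aggregator is run on $S$ and on $S_{-i}$. Fixing all randomness outside the aggregator leaves a deterministic adversary and two neighboring ensembles. Hence $P$ and $P_{-i}$ are $(1,\delta)$-close. Unless stated otherwise, probabilities refer to $P$, and $R$ is the final revoked set.

**Step 1: Scores are small.** Consider a channel that no present teacher holds. By hiding, its score is a martingale with increments in $[-1,1]$. By the maximal Azuma inequality, it ever reaches $\Lambda$ with probability at most $e^{-\Lambda^2/(2T)}=T^{-2}$. In particular,
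$$\Pr[j\in R\mid A_{1j}=\dots=A_{nj}=0]\le T^{-2}.\tag{1}$$

The same bound applies to the personal channel of teacher $i$ under $P_{-i}$. So under $P$, its expected final score is at most $\Lambda+T(eT^{-2}+\delta)\le2\Lambda$. The score of a key never exceeds $\Lambda+1$. Therefore
$$\mathsf E[\text{sum of final scores}]\le2\Lambda(K+n)\le4\Lambda K\le0.032\,T/G.\tag{2}$$

**Step 2: Many keys are revoked.** Condition on $\varphi$, $A$ and $(p_s,v_s,a_s)_{s<t}$, such that round $t$ is played. Let $f(p)=\mathsf E[a_t\mid p_t=p]$. By hiding, the answer depends on $p_t$ only through the values of the unrevoked channels. So $f$ is a polynomial, and differentiating the binomial probabilities gives
$$p(1-p)f'(p)=G\cdot\mathsf E\Big[a_t\sum_{u\text{ unrevoked}}(v_{t,u}-p)\ \Big|\ p_t=p\Big].$$
Integration by parts gives $\int_0^1p(1-p)f'(p)\,dp=\int_0^1(2p-1)f(p)\,dp$. Summing over the rounds,
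$$\mathsf E[\text{sum of final scores}]=\frac1G\sum_t\mathsf E[\chi_t(2p_t-1)a_t].$$

Given the ensemble and the transcript through $q_t$, the answer $a_t$ is independent of the adversary's randomness. We may therefore replace $a_t$ by $\bar a_t$. By the bias and signal conditions, each summand is then at least $\mathsf E[\chi_t]/8-1/50-o(1)$.

Suppose $\Pr[|R|\le\eta K]\ge1/2$. Then every round is played with probability at least $1/2$. So the expected sum of scores is at least $(0.0425-o(1))T/G$, contradicting (2). Hence
$$\mathsf E|R|\ge\eta K/2.\tag{3}$$

**Step 3: The revoked keys trace a teacher.** Let $F_j(x)=\Pr[j\in R\mid\varphi_j=x]$. The experiment depends on $\varphi_j$ only through column $j$ of $A$. So $F_j$ is a polynomial in $\sin^2x$, and $F_j(0)\le T^{-2}$ by (1).

Put $h(x)=\frac{\pi}{2\eta}\Pr[\varphi_j>x]$. Set $\psi_{ij}=0$ if $\varphi_j=\pi/2$, and otherwise set
$$\psi_{ij}=h(\varphi_j)\cdot\begin{cases}2\cot\varphi_j&\text{if }A_{ij}=1,\\-2\tan\varphi_j&\text{if }A_{ij}=0.\end{cases}$$
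The second factor is the derivative in $\varphi_j$ of the log-likelihood of $A_{ij}$. Given $\varphi_j$, it has mean $0$ and second moment $4$. Thus $\mathsf E\,\psi_{ij}^2\le\pi^2/\eta$.

Let $Y_i=\sum_{j\in R}\psi_{ij}$. Since $\varphi_j$ has density $2\eta/\pi$ on $(0,\pi/2)$,
$$\sum_i\mathsf E\,Y_i=\sum_j\int_0^{\pi/2}F_j'(x)\Pr[\varphi_j>x]\,dx=\mathsf E|R|-\sum_jF_j(0)\ \ge\ \frac{\eta K}{3},\tag{4}$$
where the last step uses (3).

Under $P_{-i}$, hiding implies that $R$ is independent of row $i$ of $A$, given $\varphi$. The cross terms in $Y_i^2$ therefore vanish, and $\mathsf E_{P_{-i}}Y_i^2\le\pi^2K/\eta$. Under $P$, Cauchy–Schwarz gives $\mathsf E\,Y_i^2\le\pi^2K^2/\eta$.

By closeness, $P$ is the sum of a measure dominated by $eP_{-i}$ and a measure of mass at most $\delta$. Applying Cauchy–Schwarz to each part and using $\delta K\le1$,
$$\mathsf E|Y_i|\ \le\ e\pi\sqrt{K/\eta}+\sqrt\delta\,\pi K/\sqrt\eta\ \le\ 4\pi\sqrt{K/\eta}.$$
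Together with (4), this gives $n\ge\eta^{3/2}\sqrt K/(12\pi)$. ∎

### 4.3 Encoding the attack with intervals

*Proof of Theorem 3, part 2.* Take $G=1$. The prompts will ignore the personal channels.

For each key $j$, draw uniform bits $x_{1,j},\dots,x_{T,j}$. Let $x_j\in[0,1)$ be the number with these binary digits. Set $z_i(j)=x_j$ if $A_{ij}=1$, and $z_i(j)=1$ otherwise.

In round $t$, let $I_j=\emptyset$ if $j$ is revoked. Otherwise let $I_j\subseteq[0,1)$ be the half-open dyadic interval with binary prefix
$$x_{1,j},\ \dots,\ x_{t-1,j},\ \ x_{t,j}\oplus v_{t,j}\oplus1.$$
This interval contains $x_j$ exactly when $v_{t,j}=1$. So, with $R$ the current revoked set,
$$q_t(z_i)=\frac1K\sum_{j\notin R}A_{ij}v_{t,j}.$$

*Hiding.* For a key held by a present teacher, the simulator draws $x_j$ itself and computes $I_j$ from the current value. For any other unrevoked key, the last bit of the prefix is a fresh uniform bit. The earlier bits are determined by earlier prompts and earlier values. This produces the present teachers and all prompts with the correct joint law, and the simulator runs the aggregator on them.

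*Signal.* The pair $(p_t,v_t)$ is independent of $A$ and of the earlier rounds, and $\mathsf E[(2p_t-1)v_{t,j}]=1/6$. On $\mathcal E$, in a round that is played, each teacher holds at least $(1-2\eta)K$ unrevoked keys. The signal condition follows from $(1-2\eta)/6\ge1/8$.

*Homogeneity.* On $\mathcal E$, any two teachers $z,z'$ differ in at most $2\eta K$ coordinates. More precisely, each key is held by exactly one of them independently with probability $\eta\,\mathsf E[2\sin^2\varphi\cos^2\varphi]=\eta/4$, where $\varphi$ is uniform on $(0,\pi/2)$. By a Chernoff bound and a union bound over pairs, with probability $1-o(1)$ every pair differs in at most $\eta K$ coordinates. The ensemble is then $\eta$-homogeneous.

Lemma 3 completes the proof. ∎

## 5 Deterministic Teachers

We now take prompts to be Boolean, so that $q(S)$ is the vote fraction of classical PATE.

**Theorem 4** (Boolean separation). *Fix $\alpha\in(0,1/100]$. For every sufficiently large $T$ there are a finite set $Z$ and a family $Q$ of predicates $Z\to\{0,1\}$ with the following properties.*

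1. *$Q$ has an $\alpha$-accurate online aggregator for $T$ prompts with*
$$n=O_\alpha\big(\varepsilon^{-1}\log^4T\cdot\log(T/(\varepsilon\delta))\big).$$
*It is $(\varepsilon,\delta)$-DP even against adaptive adversaries.*
2. *Every $\alpha$-accurate, $(1,T^{-1/2})$-DP adaptive aggregator for $T$ prompts from $Q$ needs $n=\Omega_\alpha(T^{1/4}/\log^{3/4}T)$.*

Each teacher will vote by comparing its personal value with a public threshold. Its keys supply approximations of that value, which an online aggregator can use to predict the vote fraction.

### 5.1 The construction

Set
$$\kappa=\frac\alpha{15},\qquad G=\Big\lceil\frac{8\ln T}{\kappa^2}\Big\rceil,\qquad B=\Big\lceil\frac{4\ln T}{\kappa^2}\Big\rceil,\qquad\lambda=\frac{\kappa}{8B},$$
and take $K$ as in Section 4.2. There are $K$ keys and $K$ personal channels. We call the latter *indices*.

Let $V=\{0,1/G,\dots,1\}$ and $W=\{w\pm3\kappa:w\in V\}$. Let $\Phi$ be the distribution function of the uniform law on $[1/4,3/4]$. It is $2$-Lipschitz.

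**Claim 1** (Threshold table). *There are numbers $\tau_{t,i}\in[1/4,3/4]$, for $t\in[T]$ and $i\in[K]$, with the following property. For all weights $\mu_i\in[0,\lambda]$ with $\sum_i\mu_i\le1$, fewer than $B$ values of $t$ satisfy*
$$\max_{y\in W}\Big|\sum_i\mu_i\big(\mathbf 1\{\tau_{t,i}\le y\}-\Phi(y)\big)\Big|>\kappa.\tag{5}$$

*Proof.* Draw the entries independently and uniformly. Fix $B$ distinct rows $t$, each with a point $y_t\in W$ and a sign $\sigma_t$. Let
$$D_i=\frac1B\sum_t\sigma_t\big(\mathbf 1\{\tau_{t,i}\le y_t\}-\Phi(y_t)\big).$$
The $D_i$ are independent, and $\Pr[D_i>\kappa/2]\le e^{-B\kappa^2/2}\le T^{-2}$.

If these choices witness (5) for some weights, then $\sum_i\mu_iD_i>\kappa$. Since $D_i\le1$, at least $\kappa/(2\lambda)=4B$ indices then have $D_i>\kappa/2$. This has probability at most $(K/T^2)^{4B}\le T^{-4B}$. There are at most $(2T|W|)^B\le T^{2B}$ choices, so a union bound finishes the proof. ∎

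**Cores and messages.** A *core* consists of:

- an index $i$;
- a set $A$ of keys;
- a pad $x_{t,u}\in\mathbb Z_{G+1}$ for each $t\in[T]$ and each channel $u$ that it holds, meaning $i$ and the keys in $A$.

A *message* for round $t$ consists of:

- a set $R_t$ of at most $K/4$ keys;
- a ciphertext $c_{t,u}\in\mathbb Z_{G+1}$ for each channel;
- if $t>1$, a claimed pad $\tilde x_{t-1,u}$ for each channel.

For a channel that it holds, the core decrypts the value
$$w_{t,u}=\big((c_{t,u}-x_{t,u})\bmod(G+1)\big)/G\in V.$$

**Teachers.** Choose finite fields $\mathbb F_T,\mathbb F_{T-1},\dots,\mathbb F_1$ in this order, each large enough for the maps below. A teacher is a core together with *tags* $b_t\in\mathbb F_t$ for $t\in[T]$.

Let $e_t(z)\in\mathbb F_t$ be an injective encoding of the core and the later tags $b_{t+1},\dots,b_T$. Also fix a surjection from $\mathbb F_t$ onto the messages for round $t$.

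**Prompts.** A *node* of depth $t\le T$ is a sequence $\nu=(f_1,\dots,f_t)$, where $f_s\in\mathbb F_s[X]$ has degree at most $K$. The coefficient of $X^K$ in $f_s$ specifies the message for round $s$. Nodes form a tree under the prefix order.

A teacher $z$ *accepts* $\nu$ if $|A|\ge3K/4$ and the following hold for all $s\le t$:

- **(A1)** $f_s(e_s(z))=b_s$.
- **(A2)** If $s>1$, then $\tilde x_{s-1,u}=x_{s-1,u}$ for every channel $u$ that $z$ holds.
- **(A3)** $|w_{s,j}-w_{s,i}|\le\kappa$ for every key $j\in A\setminus R_s$, where $i$ is the index of $z$.

The family $Q$ has one prompt for each node of depth $t\ge1$:
$$q_\nu(z)=\mathbf 1\{z\text{ accepts }\nu\text{ and }w_{t,i}\ge\tau_{t,i}\}.$$

**Claim 2** (Forks expose teachers). *At most $K$ elements of $Z$ accept both of two given incomparable nodes.*

*Proof.* Let the nodes first differ in $f_s\ne f'_s$. If $z$ accepts both, then $e_s(z)$ is one of at most $K$ roots of $f_s-f'_s$. This root determines the core and $b_{s+1},\dots,b_T$. Condition (A1) then determines $b_s,b_{s-1},\dots,b_1$ in turn. ∎

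### 5.2 Proof of the separation

The online aggregator handles exposed teachers with multiplicative weights. Every other teacher follows a single conversation, along which a few shared keys usually suffice. Appendix C gives the details and proves part 1.

*Proof of Theorem 4, part 2.* We give an encoding with $\eta=1/8$. Draw independent uniform pads for all channels, and independent uniform tags for all teachers. Teacher $i$ gets index $i$, the keys $\{j:A_{ij}=1\}$, and the corresponding pads.

The message for round $t$ contains the current revoked set and the true pads of round $t-1$. It has $c_{t,u}=Gv_{t,u}+x_{t,u}$ for the unrevoked keys and the $n$ indices in use. All other ciphertexts are $0$.

Fix a coefficient of $X^K$ that specifies this message. Choose the other $K$ coefficients of $f_t$ uniformly, subject to (A1) for all $n\le K$ teachers. This is possible because their encodings $e_t(z_i)$ are distinct. The prompt is $(f_1,\dots,f_t)$.

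*Hiding.* As in Section 4.3, the ciphertext of an unrevoked channel in use that no present teacher holds is uniform. Its pad can be computed one round later from the revealed value. The remaining pads of such unheld channels are simply drawn uniformly. So the messages can be simulated.

If all teachers are present, the simulator can draw $f_t$ itself. Suppose teacher $i$ is absent. Inductively, its tags $b_t,\dots,b_T$ are uniform and independent given the cores, the other teachers and the history before round $t$. The point $e_t(z_i)$ does not depend on $b_t$.

Averaging over $b_t$ therefore makes $f_t$ uniform among the polynomials that have the prescribed coefficient of $X^K$ and satisfy (A1) for the present teachers. Given the message, this law does not depend on the core or the later tags of teacher $i$. So $f_t$ can be simulated, and the induction continues.

*Signal.* By Hoeffding's inequality and the choice of $G$, with probability $1-o(1)$ we have $|v_{t,u}-p_t|\le\kappa/2$ for all $t,u$. When this and $\mathcal E$ hold, all teachers accept all prompts. Moreover, $q_t(z_i)=\mathbf 1\{p_t\ge\tau_{t,i}\}$ unless $|p_t-\tau_{t,i}|\le\kappa/2$.

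For $\tau\in[1/4,3/4]$,
$$\mathsf E\big[(2p_t-1)\mathbf 1\{p_t\ge\tau\}\big]=\tau(1-\tau)\ge3/16.$$
Since $p_t$ is independent of $\chi_t$ and $3/16-\kappa\ge1/8$, the signal condition holds.

The aggregator has bias at most $2\alpha\le1/50$. Lemma 3 gives $n=\Omega(\sqrt K)=\Omega_\alpha(T^{1/4}/\log^{3/4}T)$. ∎

## Conclusion

Up to logarithmic factors, adaptive prompts multiply the required number of teachers by $T^{1/4}$ in the worst case. Shared randomness can let a small ensemble answer exponentially many oblivious prompts. No aggregator can guarantee the same in a dialogue, even if the teachers are uniformly close.

Our hard families are constructed, and the results make no claim about particular language models. Two questions remain open. One is whether the separation holds for query families of constant VC dimension. The other is whether Theorem 2 is tight when $n_0$ is itself polynomial in $T$.

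## Appendix A: Related Work

**Many responses from one ensemble.** Bassily, Thakkar and Thakurta [4] answer exponentially many queries when few of them have a small vote margin. Cohen et al. [8] show that coordination produces large margins in diverse tasks.

Yan [23] obtains private prediction with $\operatorname{polylog}T$ samples for every VC class under oblivious queries, and for halfspaces under adaptive queries. Accuracy there is measured on average over a data distribution. We require it on the prompts actually asked, so our lower bound does not apply to that model.

**Online and adaptive queries.** The closest work is [5]. Its separation of the offline and online models uses prefix queries, which disclose a record's earlier bits while testing its next bit. We use this device in each coordinate. Its separation of the online and adaptive models uses search queries with vector-valued answers. We know of no earlier such separation for statistical queries.

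**Tracing.** Fingerprinting codes [21] were brought to DP lower bounds in [6] and developed in [12]. Steps 1 and 2 of Lemma 3 are a version of interactive fingerprinting. It was combined with one-time pads to prove lower bounds for adaptive data analysis [14, 19]. Step 3 is a version of the lower bounds for private selection [1, 20], with a prior based on that of Tardos.

Our contribution is to chain the two arguments, so that the first traces keys and the second traces teachers, inside a family that remains easy online on every dataset. Claim 2 is inspired by the exposure of double spenders in electronic cash [7].

**Robustness through privacy.** Algorithm 1 follows the method of [15], which rests on the generalization properties of DP [3, 9]. Kaplan et al. [16] used adaptive data analysis to separate oblivious from adaptive streaming, where the resource is memory.

## Appendix B: Privacy of Algorithm 1

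Choose $\xi$ to be a sufficiently large fixed power of $\alpha\delta/T$, so that the value $k$ from Fact 1 satisfies $\xi\le\delta/(100k)$. Set
$$b=\frac\xi T,\qquad\varepsilon_1=\frac{\varepsilon}{10\sqrt{k\ln(2/\delta)}}.$$
The hypotheses of Theorem 2 let us assume $n\ge2n_0/\varepsilon_1$ and $\delta_0\le b^2\varepsilon_1/4$.

Fix neighbors $S,S'$ and a deterministic adversary. A *copy* is an execution of $\mathcal M$ with a random seed and rounded answers. By amplification by subsampling [2], for any *fixed* prompts, the transcripts of a copy on $S$ and $S'$ are $(\varepsilon_1,\delta_0)$-close.

We modify the copies so that a similar statement holds for adaptive prompts. We then show that the modification almost never takes effect. It depends on the pair $\{S,S'\}$ and is used only in the analysis.

**Bad histories.** For a history $h$ of prompts and answers of one copy, let $P(h)$ and $P'(h)$ be the probabilities of those answers given those prompts, on $S$ and $S'$ respectively. Call $h$ *bad* if one of these numbers exceeds $e^{2\varepsilon_1}$ times the other.

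Fix the prompts and a length. The event $E=\{P>e^{2\varepsilon_1}P'\}$ satisfies $P(E)\le e^{-\varepsilon_1}P(E)+\delta_0$. Hence $P'(E)\le P(E)\le2\delta_0/\varepsilon_1$. By symmetry, the history of this length is bad with probability at most $b^2$, on either input.

**Guarded copies.** A history that is not bad, together with a next prompt, is *risky* if, on at least one of the two inputs, the next answer makes it bad with conditional probability greater than $b$. A *guarded* copy stops at its first risky moment or bad history, and answers $0$ from then on.

Against any adversary, a guarded copy reaches a bad history with probability at most $Tb=\xi$. Every other transcript has likelihood ratio within $e^{\pm2\varepsilon_1}$. So a guarded copy is $(2\varepsilon_1,\xi)$-DP on the pair $\{S,S'\}$, against adaptive adversaries.

The concurrent composition theorem [17, 22] states that interactive DP mechanisms with finite communication, queried in any interleaved order, obey the same composition bounds as noninteractive ones. Communication is finite here because of the rounding. By advanced composition [11], the transcripts of Algorithm 1 with guarded copies are $(\varepsilon,\delta/2+k\xi)$-close.

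**Guards rarely act.** First fix the prompts, the input and a round. By Markov's inequality, the probability of a moment that is risky for this input is at most $b^2/b=b$.

Moments that are risky for the other input have probability at most $b$ under that input. They are not bad, so they have probability at most $e^{2\varepsilon_1}b\le2b$ under this one. Summing over rounds, the guard acts with probability at most $T(3b+b^2)\le4\xi$.

Now run the actual, unguarded algorithm on one of the two inputs. Its prompt sequence is a $(1,\xi)$-DP function of $(\omega_1,\dots,\omega_k)$. Whether the guard of copy $c$ would act is determined by this sequence and $\omega_c$.

If the algorithm used an independent seed in place of $\omega_c$, the prompts would be independent of $\omega_c$, and this event would have probability at most $4\xi$. In the actual run its probability is therefore at most $4e\xi+\xi\le12\xi$.

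The guarded and unguarded runs coincide until some guard acts. So on each input they are within total variation distance $12k\xi$. The actual transcripts on $S$ and $S'$ are thus $(\varepsilon,\delta')$-close, where
$$\delta'=\delta/2+k\xi+(1+e^\varepsilon)\,12k\xi\le\delta.\qquad∎$$

## Appendix C: The Online Aggregator for the Boolean Family

We prove part 1 of Theorem 4. Put $\gamma=\kappa\lambda/6$ and $\zeta=\kappa/20$.

The aggregator accesses the ensemble only through Lemma 1, with $\beta=\alpha/2$. It answers $0$ if that interface halts. It is therefore $(\varepsilon,\delta)$-DP against all adversaries. It remains to bound the error and the number of charged calls, for a fixed ensemble and fixed prompts, assuming all replies are valid.

### C.1 Splitting the vote

On receiving a node, the aggregator first processes its unprocessed ancestors of positive depth, from the top down. Each node is processed once and its answer is stored. At most $T^2$ nodes are processed.

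An element of $Z$ is *exposed* once it accepts two incomparable nodes among those processed so far, including the current one. The list of exposed elements depends only on the prompts. By Claim 2 it has at most $KT^4$ entries.

Let $U_\nu$ be the set of elements that accept $\nu$ and are unexposed when $\nu$ is processed.

**Observation 1.** *If $\nu'$ is a strict descendant of $\nu$, then $U_{\nu'}\subseteq U_\nu$. If $\nu$ and $\nu'$ are incomparable, then $U_\nu\cap U_{\nu'}=\emptyset$. In the first case, all members of $U_{\nu'}$ that hold a given channel decrypt the same value for it at $\nu$.*

The first two statements follow from the definitions. The third follows from (A2).

At the start, estimate the mass of each index by Lemma 2. Call an index *heavy* if its estimate is at least $3\lambda/4$, and *light* otherwise. Since $3\gamma\le\lambda/4$, there are at most $2/\lambda$ heavy indices, and each light index has mass at most $\lambda$. Let $U'_\nu$ be the part of $U_\nu$ with a light index.

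The value $q_\nu(S)$ is the sum of three contributions, which we estimate separately.

**Exposed teachers.** Assign the exposed elements to $KT^4$ slots in order of exposure. Use one more slot for the elements that are never exposed. Since the prompts are fixed, the ensemble defines a fixed histogram on the slots.

The exposed contribution is a linear query on this histogram. Its coefficients are public, since they vanish outside the slots filled so far.

Run private multiplicative weights [13]. Compare the true value with the current prediction plus and minus $3\kappa$. If both replies place it between these thresholds, use the prediction. Otherwise the prediction is off by at least $2\kappa$; call $\mathsf{Estimate}$, use its reply, and update the weights.

Multiplicative weights makes $O(\kappa^{-2}\log(KT^4))$ such updates. So this part has error at most $3\kappa$ and uses $O(\kappa^{-2}\log T)$ charged calls.

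**Heavy indices.** For a fixed index $i$, consider the sets
$$\{z\in U_\nu:z\text{ has index }i,\ q_\nu(z)=1\}.$$
By Observation 1 they form a laminar family. Apply Lemma 2 for each heavy index. The total error is at most $(2/\lambda)\cdot3\gamma=\kappa$.

**Light indices.** At the start, draw a multiset $J$ of $m=\lceil3\ln(2T^2/\alpha)\rceil$ independent uniform keys. For each $j\in J$, consider the sets
$$X_{\nu,j,w}=\{z\in U_\nu:z\text{ holds }j\text{ and decrypts the value }w\text{ for it at }\nu\},\qquad w\in V.$$
By Observation 1 they form a laminar family, and so do the sets $U'_\nu$. Estimate all their masses by Lemma 2.

At a node $\nu$ of depth $t$, choose the pair $(j,w)$ with $j\in J\setminus R_t$ whose set has the largest estimate. Take $w=0$ if there is no such $j$. Form the guess
$$g_\nu=\Phi(w)\cdot\big(\text{estimate of }\mu(U'_\nu)\big).$$

Let $\ell_\nu$ be the true light contribution. Compare it with $g_\nu\pm11\kappa$. If both replies place it between these thresholds, use $g_\nu$. Otherwise call $\mathsf{Estimate}$.

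The error is at most $11\kappa$. This check uses at most three charged calls, and none if $|g_\nu-\ell_\nu|\le9\kappa$.

The three errors sum to at most $15\kappa=\alpha$. The aggregator returns the sum of the three estimates, clipped to $[0,1]$.

### C.2 Few guesses are wrong

**Lemma 4.** *With probability at least $1-\alpha/2$ over $J$, only $O(B/\kappa^2)$ nodes have $|g_\nu-\ell_\nu|>9\kappa$.*

*Proof.* Consider a processed node $\nu$ of depth $t$ and a processed child $\nu'$ with $\mu(U_{\nu'})>0$. Each member of $U_{\nu'}$ holds at least $K/2$ keys outside $R_t$. By averaging, at least a third of all keys lie outside $R_t$ and are held by at least a quarter of the mass of $U_{\nu'}$.

These sets do not depend on $J$, because the prompts are oblivious. So, except with probability $T^2(2/3)^m\le\alpha/2$, the multiset $J$ contains such a key for every pair $(\nu,\nu')$. Assume that it does.

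If $\mu(U_\nu)\le\kappa$, then $g_\nu$ and $\ell_\nu$ both lie in $[0,\kappa+3\gamma]$, and the guess is good. By Observation 1, the remaining nodes are covered by at most $1/\kappa$ downward paths.

Cut each path into at most $1/\zeta+1$ segments, such that $\mu(U_\nu)$ decreases by at most $\zeta$ within each segment. There are $O(\kappa^{-2})$ segments in all.

For each segment, apply Claim 1 to the index masses of $U'_\nu$ at its first node. Discard the fewer than $B$ nodes of the segment whose depths satisfy (5). Also discard its last node. We show that the guess is good at every remaining node $\nu$.

Let $t$ be the depth of $\nu$ and let $\nu'$ be its successor in the segment. Write $i(z)$ for the index of $z$. Then $\mu(U_\nu\setminus U_{\nu'})\le\zeta$, and
$$\big|\mu\{z\in U'_\nu:\tau_{t,i(z)}\le y\}-\mu(U'_\nu)\Phi(y)\big|\le\kappa+\zeta\qquad\text{for all }y\in W.\tag{6}$$

By the property of $J$ and Observation 1, some eligible set $X_{\nu,j,w}$ has mass at least $(\kappa-\zeta)/4$. The chosen set therefore has mass at least $(\kappa-\zeta)/4-6\gamma>\zeta$. So it contains some $z_0\in U_{\nu'}$. By (A3), the personal value of $z_0$ at $\nu$ is within $\kappa$ of the chosen value $w$.

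Any $z\in U_{\nu'}$ shares at least $K/4$ keys outside $R_t$ with $z_0$. The two decrypt equal values for these keys at $\nu$. Applying (A3) twice more, the personal value of $z$ is within $3\kappa$ of $w$. Consequently
$$\mu\{z\in U'_\nu:\tau_{t,i(z)}\le w-3\kappa\}-\zeta\ \le\ \ell_\nu\ \le\ \mu\{z\in U'_\nu:\tau_{t,i(z)}\le w+3\kappa\}+\zeta.$$

By (6) and the $2$-Lipschitz property of $\Phi$,
$$|\ell_\nu-g_\nu|\le7\kappa+2\zeta+3\gamma\le9\kappa.\qquad∎$$

### C.3 The number of teachers

The aggregator tracks at most $m+2/\lambda+2$ laminar families. For fixed $\alpha$, each of $m$, $B$, $1/\lambda$ and $1/\gamma$ is $O(\log T)$. By Lemmas 2 and 4, the number of charged calls is at most
$$H=O\Big(\frac{m+1/\lambda}{\gamma^2}+\frac{B+\log T}{\kappa^2}\Big)=O_\alpha(\log^3T).$$

The total number of calls is polynomial in $T$. Lemma 1 therefore applies with
$$n=O_\alpha\big(\varepsilon^{-1}\log^4T\cdot\log(T/(\varepsilon\delta))\big).$$
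The two failure events, an invalid reply and a bad choice of $J$, have total probability at most $\alpha$. This proves part 1 of Theorem 4. ∎
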